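# Minimum Bias and Attainment of the Constrained Cramér–Rao Bound in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Cramér–Rao bound (CRB) for robust principal component analysis applies to locally unbiased estimators. We ask whether such estimators exist in Gaussian noise and how closely they can be approximated. If the model allows a gross error or has a missing entry, we prove that none exists for rank at least two, even with infinite variance. For rank one, none has finite variance. We then determine the smallest possible bias for fully observed $n\times n$ matrices with noise level $\sigma$. The low-rank part is $\mu$-incoherent, with $r$ nonzero singular values of size at least $\lambda$. The outliers have magnitude at least $a$ and fill at most a fraction $c_0/(\mu r)$ of each row and column, for a small constant $c_0$. We consider all estimators whose mean-square error (MSE) stays polynomially bounded when the lower limits $a$ and $\lambda$ are removed. If $\mu r\ll n$, $a\gg\sigma(\sqrt{\log n}+r\sqrt\mu)$, and $\lambda\gg a+\sigma\sqrt{nr}$, their smallest worst-case bias is $\sigma\exp\{-(\pi^2/8+o(1))a^2/\sigma^2\}$. An explicit randomized estimator attains this bias and has MSE at most $1+o(1)$ times the CRB, for every condition number. Without the requirement $\lambda\gg a$, the exponent is of order $\min(a,\lambda)^2/\sigma^2$.**

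***Index Terms*—Bias–variance tradeoff, constrained Cramér–Rao bound, Kaiser window, matrix completion and correction, robust principal component analysis, unbiased estimation.**

## I. INTRODUCTION

Robust principal component analysis (RPCA) separates a data matrix into a low-rank matrix $L$ and a sparse matrix $S$ of gross errors [2]–[5]. Tang and Nehorai [1] asked how accurately this can be done in noise. They studied the model

$$\boldsymbol y=\mathcal A(L+S)+\boldsymbol w, \tag{1}$$

where $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^m$ is a fixed linear operator and $\boldsymbol w\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Entry selection gives the matrix completion and correction (MCC) model. Full observation gives the RPCA model

$$Y=L+S+W,\qquad W_{kl}\ \text{i.i.d. }\mathcal N(0,\sigma^2). \tag{2}$$

Using [6], they derived a constrained Cramér–Rao bound (CRB) on the mean-square error (MSE) of estimators that are unbiased near a given parameter. They noted that this hypothesis is difficult to check, and appealed to the asymptotic unbiasedness of maximum likelihood. This leaves three questions. Does any estimator satisfy the hypothesis? If not, how small can the bias be? Is the smallest bias compatible with attaining the CRB?

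The answer to the first question is negative. If rank two and one gross error are allowed, then no locally unbiased estimator exists, for any $\mathcal A$ and at any parameter. The same holds for matrix completion with a missing entry.

We answer the other two questions for square matrices in model (2), under the standard deterministic rank–sparsity condition. We require only that an estimator have polynomially bounded MSE for all sizes of the outliers and singular values. Let the outliers have magnitude at least $a$, and let $a$ be small compared with the smallest nonzero singular value of $L$. Under the incoherence and signal-to-noise ratio (SNR) conditions of Corollary 1, the smallest worst-case bias is

$$\sigma\exp\left\{-\left(\frac{\pi^2}{8}+o(1)\right)\frac{a^2}{\sigma^2}\right\}, \tag{3}$$

and one estimator attains both (3) and the CRB asymptotically.

The constant is larger than detection theory suggests. Even when $L$ is known, a test that retains a clean entry with probability $1/2$ retains an outlier of size $a$ with probability at least $\exp\{-(1/2+o(1))a^2/\sigma^2\}$. Our estimator also misses outliers, but it weights its decisions with signs so that the misses cancel in expectation.

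The closest results on low-rank estimation are the near-optimal error rates for noisy RPCA in [7] and the debiased, asymptotically efficient estimators for models without outliers in [8]–[10]. The latter make the bias negligible relative to the standard deviation. To our knowledge, the minimum bias has not been determined in any of these models. Nonexistence of unbiased estimators is known in other singular or constrained problems [11], [12]. In such problems, reducing the bias can force the variance to diverge [13], although unbiased estimators of infinite variance sometimes survive [14]. Unbiased estimation of a sparse vector is studied in [15], and higher-order bias reduction in [16].

Our construction uses several known devices: imaginary noise [17], Gaussian data splitting [18], sampling with signed weights [19], row and column trimming [5], and a convex relaxation of projectors [20]. The constant $\pi^2/8$ comes from a band-limiting problem. We treat it with the classical logarithmic integral [21] and a convolution of Kaiser windows [22].

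Section II states the assumptions. Section III proves nonexistence and restores the CRB for nearly unbiased estimators. Section IV bounds the bias from below, and Section V constructs the estimator. Section VI concludes. The longer proofs are in the Appendices.

## II. MODEL ASSUMPTIONS AND THE BIAS CRITERION

The parameter space of [1] is

$$\mathcal X_{r,s}=\{(L,S):\operatorname{rank}(L)\le r,\ \|S\|_0\le s\}. \tag{4}$$

Estimators may be randomized and need not take values in $\mathcal X_{r,s}$. Expectations are over the noise and this randomization, with $\mathcal A$ fixed. An estimator is *locally unbiased* at a point if its expectation exists and is correct throughout a neighborhood of that point in $\mathcal X_{r,s}$.

We write $\mathcal S=\operatorname{supp}(S)$, $E_{kl}$ for a matrix unit, and $\mathcal P_{\mathcal I}$ for the projection onto a set of entries or a subspace $\mathcal I$. The operator norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_\infty$, and the Euclidean norm of the $r$ largest singular values is $\|\cdot\|_{(r)}$.

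Except in Theorem 1, we consider (2) with $n=p$. A subspace is *$\nu$-flat* if the diagonal entries of its projector are at most $\nu$. A set of entries is *$d$-sparse* if it has at most $d$ elements in each row and column. Fix integers $r,d\ge1$ and a number $\mu\ge2$. Put $\nu=\mu r/n$ and assume

$$d\mu r\le c_0n,\qquad c_0=10^{-7}. \tag{5}$$

Up to the constant, which we have not optimized, this is the condition of [4]. We use two parameter classes.

- $\Theta$ contains the pairs for which $\operatorname{rank}(L)\le r$, the row and column spaces of $L$ are $\nu$-flat, and $\mathcal S$ is $d$-sparse.
- $\Theta_{a,\lambda}\subset\Theta$ contains those for which the $r$th singular value of $L$ is at least $\lambda$ and every nonzero entry of $S$ has magnitude at least $a$.

The relevant SNR is $A=\min(a,\lambda)/\sigma$.

A vector $x$ in a $\nu$-flat subspace satisfies $x_j^2\le\nu\|x\|_2^2$. Suppose $Z=Z_1+Z_2$ with $\langle Z_1,Z_2\rangle=0$, where the rows of $Z_1$ lie in a $\nu_1$-flat subspace and the columns of $Z_2$ lie in a $\nu_2$-flat subspace. The Cauchy–Schwarz inequality then gives, for every $k$-sparse set $\mathcal I$,

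$$\|\mathcal P_{\mathcal I}Z\|_F^2\le k(\nu_1+\nu_2)\|Z\|_F^2. \tag{6}$$

Let $L$ have rank $r$, and let $T$ be the tangent space to the rank-$r$ matrices at $L$. It has dimension $N=2nr-r^2$, and (6) holds on $T$ with $\nu_1=\nu_2=\nu$. Let $Q_{\mathbf l}$ be an orthonormal basis of $T$ in vectorized form, and put $s=\|S\|_0$. The bound in [1, (21)] is

$$\mathrm{CRB}=\sigma^2\left\{s-N+2\operatorname{tr}\left[(Q_{\mathbf l}^T\mathcal P_{\mathcal S^c}Q_{\mathbf l})^{-1}\right]\right\}. \tag{7}$$

By (5) and (6), $\sigma^2nr\le\mathrm{CRB}\le3\sigma^2n^2$.

We call an estimator *stable* if

$$\sup_{\Theta}\mathbb E\|\hat L-L\|_F^2\le\sigma^2(nA)^{10}. \tag{8}$$

This excludes estimators whose error explodes when an outlier or a singular value is small. Any fixed exponent of at least three would give the same results. Our object of study is the minimum bias

$$\beta^*=\inf_{\hat L\text{ stable}}\ \sup_{\Theta_{a,\lambda}}\|\mathbb E\hat L-L\|_F. \tag{9}$$

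## III. NONEXISTENCE OF LOCALLY UNBIASED ESTIMATORS

**Theorem 1:** In model (1), suppose that $s\ge1$, or that $\mathcal A(E_{kl})=0$ for some entry. Fix any $(L_0,S_0)\in\mathcal X_{r,s}$.

1. If $r\ge2$, no estimator of $L$ is locally unbiased at $(L_0,S_0)$.
2. If $r=1$, every such estimator has infinite MSE at $(L_0,S_0)$.

*Proof:* After relabeling, either $\mathcal A(E_{11})=0$, or $S_{11}$ can be varied without leaving $\mathcal X_{r,s}$. Write $L_0=U^0V^{0T}$, where both factors have $r$ columns. Consider $L=UV^T$, varying the first row $u$ of $U$ and all rows $v_1,\dots,v_p$ of $V$. In the second case, adjust $S_{11}$ to keep $(L+S)_{11}$ fixed. In both cases, the mean $z(u,V)$ of $\boldsymbol y$ is a real affine function of the entries of $UV^T$ other than $L_{11}=u^Tv_1$.

Let $g(\boldsymbol y)$ be locally unbiased for $L_{11}$, with any randomization averaged out. Its expectation at mean $z$ is

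$$F(z)=e^{-z^T\Sigma^{-1}z/2}\,\mathbb E\left\{g(\boldsymbol w)e^{z^T\Sigma^{-1}\boldsymbol w}\right\}.$$

This formula also defines $F$ at complex $z$, provided $g$ is integrable at the mean $\operatorname{Re}z$. If $z(\theta)$ is complex affine and meets this condition on an open set, then $F(z(\theta))$ is holomorphic there. Indeed, on a small polytope of values of $\theta$, convexity bounds the modulus of the integrand by the sum of its moduli at the vertices.

For real $(u,V)$ near $(u^0,V^0)$, unbiasedness says

$$F(z(u,V))=u^Tv_1. \tag{10}$$

For real $u$ we have $\operatorname{Re}z(u,V)=z(u,\operatorname{Re}V)$. By the identity theorem, (10) therefore remains true when any imaginary part is added to $V^0$.

Suppose $r\ge2$. For $j\ge2$ choose

$$v_j=v_j^0+i(-v^0_{j2},\,v^0_{j1},\,0,\dots,0)^T,$$

and let $u=u^0+(x,y,0,\dots,0)^T$ with $x,y$ real and small. Then

$$u^Tv_j=u^{0T}v_j+(x+iy)(v^0_{j1}-iv^0_{j2}),\qquad j\ge2.$$

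Thus $z(u,V)$ is complex affine in $x+iy$, and the left side of (10) is holomorphic in $x+iy$. The right side is holomorphic only if $v_{12}=iv_{11}$. We may choose $\operatorname{Im}v_1$ to violate this equality, which proves the first claim.

If $r=1$ and $g$ has a finite second moment at one mean, then $F$ is entire by the Cauchy–Schwarz inequality. Hence (10) holds for all $(u,V)$. Take $v_1=1$ and $v_j=0$ for $j\ge2$. The left side is then independent of $u$, while the right side equals $u$. ∎

The distinction between the ranks is real. Suppose $r=1$, the entries $(1,2),(2,1),(2,2)$ are clean, and $L_{22}>0$. The Mills ratio gives an unbiased estimator of $1/L_{22}$ from $Y_{22}$ [14]. Multiplying it by $Y_{12}Y_{21}$ gives an unbiased estimator of $L_{11}$.

Theorem 1 shows that the bound of [1], as stated, covers no estimator of finite MSE in these models. The expression (7) is still meaningful, because its derivation needs only a small bias gradient, as in [23]. The following version has a hypothesis that can be met.

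**Proposition 1:** Let $(L,S)\in\Theta$ with $\operatorname{rank}(L)=r$ and $\|S\|_0=s$. Suppose the bias of $(\hat L,\hat S)$ has Euclidean norm at most $\sigma n^{-5}$ at all points of $\mathcal X_{r,s}$ within distance $\sigma n^{-3}$ of $(L,S)$. Then its MSE at $(L,S)$ is at least $(1-8/n)\,\mathrm{CRB}$.

*Proof:* We may assume $\mathrm{MSE}\le\mathrm{CRB}$. Let $\boldsymbol e$ be the vectorized error and put $J=\sigma^{-2}\mathbb E\{\boldsymbol e\operatorname{vec}(W)^T\}$. Bessel's inequality gives $\mathrm{MSE}\ge\sigma^2\|J\|_F^2$.

Let $P$ contain the $N+s\le n^2$ orthonormal directions of [1, (18)]. Each changes $L$ by an outer product of singular vectors or changes one nonzero entry of $S$, so each gives a straight line in $\mathcal X_{r,s}$. Let $Q$ contain the corresponding unit changes in $L+S$. Then $\mathrm{CRB}=\sigma^2\operatorname{tr}[(Q^TQ)^{-1}]$.

Move a distance $t\sigma$ in one of these directions, with $t=n^{-3}$. The likelihood ratio is $e^{tZ-t^2/2}$ for a standard normal $Z$, and it differs from $1+tZ$ by at most $t^2$ in $L^2$. Comparing the two expectations of the estimator bounds each column of $JQ-P$ in norm by $2n^{-2}+t\sqrt{\mathrm{CRB}}/\sigma\le4n^{-2}$. Hence $\|JQ-P\|\le4/n$, and

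$$\|J\|_F\ge\|JQ(Q^TQ)^{-1/2}\|_F\ge(1-4/n)\|(Q^TQ)^{-1/2}\|_F.\qquad∎$$

## IV. A LOWER BOUND ON THE BIAS

A sufficiently small bias on $\Theta_{a,\lambda}$ propagates to parameters where an outlier or a singular value vanishes. The next lemma, proved in Appendix A, gives the rate at which this happens. Here and in Lemma 2, $Z$ is a standard normal variable.

**Lemma 1:** For each $\kappa>\pi^2/8$ there are $c,A_0>0$ with the following property. Let $G(x)=\mathbb E\psi(x+Z)$, where $\sup_x\mathbb E|\psi(x+Z)|\le1$. If $A\ge A_0$ and $|G(x)|\le e^{-\kappa A^2}$ for $|x|\ge A$, then

$$|G(0)|+|G'(0)|\le e^{-cA^2}.$$

**Theorem 2:** For each $\varepsilon>0$ there is $C_*$ such that, whenever $A\ge C_*\sqrt{\log n}$,

$$\beta^*\ge\sigma\exp\left\{-(1+\varepsilon)\frac{\pi^2}{8}\frac{\min(a,\lambda)^2}{\sigma^2}\right\}. \tag{11}$$

This remains true if the supremum in (9) is restricted to instances with one outlier.

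*Proof:* Suppose a stable estimator has bias below the right side of (11) on these instances. The function $F(M)=\mathbb E\hat L_{11}(M+W)$ is smooth, since the estimator has a finite second moment.

Consider a line $(L_x,S_x)$ in $\Theta$ along which only one component moves, with $L_x+S_x=M+x\sigma V$ and $\|V\|_F=1$. Suppose it consists of one-outlier instances in $\Theta_{a,\lambda}$ for $|x|\ge A$. The statistic $t=\langle Y-M,V\rangle/\sigma\sim\mathcal N(x,1)$ is sufficient on this line. Put $\psi(t)=\mathbb E\{\hat L_{11}\mid t\}-(L_t)_{11}$. Then

$$G(x):=F(M+x\sigma V)-(L_x)_{11}=\mathbb E\psi(x+Z),$$

and $\mathbb E|\psi(x+Z)|\le\sigma(nA)^5+\sigma$. We normalize by this quantity and apply Lemma 1. For large $C_*$, this gives

$$|G(0)|+|G'(0)|\le\sigma\eta,\qquad\eta=1/(4n^2). \tag{12}$$

Take $r$ diagonal blocks of size $b=\lfloor n/r\rfloor$, so that $1/b\le\nu$. Let $L'$ equal $\lambda/b$ on blocks $2,\dots,r$ and zero elsewhere. For $u,v\in\{\pm1\}^b$, let $V_{u,v}$ be $uv^T/b$ placed in the first block. Each matrix $L'+tV_{u,v}$ has $\nu$-flat singular spaces, and its $r$th singular value is at least $\lambda$ when $|t|\ge\lambda$.

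*Case $a\le\lambda$.* Let $M_t=L'+tV_{\mathbf1,\mathbf1}$ for $\lambda\le t\le\lambda+b\sigma$. For each entry $(k,l)$ of the first block, apply (12) to the line $(M_t,x\sigma E_{kl})$. We obtain

$$|F(M_t)-t/b|\le\sigma\eta,\qquad|\partial_{kl}F(M_t)|\le\eta.$$

By the first inequality, $F(M_t)$ changes by at least $\sigma/2$ over the interval. By the second, it changes by at most $b^2\sigma\eta\le\sigma/4$. This is a contradiction.

*Case $\lambda<a$.* Let $M_t=L'+tE_{11}$ for $a\le t\le a+\sigma$. Apply (12) to the lines $(L'+x\sigma V_{u,v},\,tE_{11})$. We obtain

$$|F(M_t)|\le\sigma\eta,\qquad|\langle\nabla F(M_t),V_{u,v}\rangle-u_1v_1/b|\le\eta.$$

The average of $bu_1v_1V_{u,v}$ over all signs is $E_{11}$. Hence $\partial_{11}F(M_t)\ge1-b\eta\ge3/4$ on an interval of length $\sigma$. This contradicts the bound on $|F(M_t)|$. ∎

## V. AN ESTIMATOR ATTAINING BOTH BOUNDS

The constant in Lemma 1 is sharp. The function that shows this resembles a threshold rule with exponentially small ripples. It is constructed in Appendix B.

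**Lemma 2:** For each $0<\gamma<1/20$ there are $C,c,A_0>0$ with the following property. For every $A\ge A_0$ there is a real function $h$ with $|h|\le C$ such that

$$|h(t)-1|\le e^{-cA^2}\ \ (|t|\le2\gamma A),\qquad|h(t)|\le e^{-cA^2}\ \ (|t|\ge4\gamma A), \tag{13}$$

$$|\mathbb Eh(x+Z)|\le e^{-(1-15\gamma)\pi^2A^2/8}\qquad(|x|\ge(1-\gamma)A). \tag{14}$$

Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon/20$. One run of the estimator has the following four steps. It uses $\sigma,a,r,\mu,d$, but not $\lambda$.

**1) Splitting.** Let $(\theta_1,\theta_2,\theta_3)=(\gamma,1-2\gamma,\gamma)$. Independently for each entry, draw a centered Gaussian triple with the positive semidefinite covariance $\sigma^2(\operatorname{diag}(1/\theta_j)-\mathbf1\mathbf1^T)$. Adding its components to $Y$ gives $Y_j=L+S+W_j$ for $j=1,2,3$. The $W_j$ are independent white Gaussian matrices with variances $\sigma_j^2=\sigma^2/\theta_j$.

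**2) Pilot estimate.** Put $\tau=a/4$ and start from $X=0$. Repeat the following $\lceil\log_2((2\|Y_1\|_F+n\tau)/\sigma)\rceil$ times.

- Put $R=Y_1-X$. Let $\mathcal T$ contain the entries with $|R_e|>\tau$ that are among the $2049d$ largest in magnitude in both their row and their column, with ties broken in a fixed order. Put $M=Y_1-\mathcal P_{\mathcal T}R$.
- Maximize $\operatorname{tr}(PMM^T)$ subject to $0\preceq P\preceq I$, $\operatorname{tr}P\le r$, and $\max_kP_{kk}\le\nu$.
- Let $\hat P$ project onto the eigenspaces of $P$ with eigenvalues at least $1/2$. Set $X=\hat PM$.

Let $X_*$ be a best rank-$r$ approximation of the final $X$.

**3) Signed selection.** Take $h$ from Lemma 2 with parameter $a/\sigma_2$, and put $h_e=h((Y_2-X)_e/\sigma_2)$. Keep each entry $e$ independently with probability $|h_e|/(|h_e|+|1-h_e|)$, and let $\mathcal B$ be the set of kept entries. Give $e$ a weight $w_e$ of magnitude $|h_e|+|1-h_e|$. Its sign is that of $h_e$ if $e$ is kept, and that of $1-h_e$ otherwise. Given $X$ and $Y_2$, we have

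$$\mathbb Ew_e=1,\qquad\mathbb E\{w_e\mathbf 1_{e\in\mathcal B}\}=h_e. \tag{15}$$

Put $\Pi=\prod_ew_e$ and $\bar\Pi=\Pi\,\mathbf 1\{|\Pi|\le\Pi_{\max}\}$. The constant $\Pi_{\max}$ depends only on $\varepsilon$ and is specified in Appendix D.

**4) Fit with imaginary noise.** In its singular bases, write $X_*=\operatorname{diag}(\Lambda,0)$. Its tangent space $T_*$ consists of the block matrices $t$ with $t_{22}=0$. Let $\mathcal C(t)$ be the matrix whose only nonzero block is the $(2,2)$ block $t_{21}(\Lambda+t_{11})^{-1}t_{12}$. Let $\mathcal R$ map a matrix to its least-squares fit in $T_*$ on the entries $\mathcal B$, extended complex-linearly. The equation

$$t=\ell-\mathcal R\,\mathcal C(t) \tag{16}$$

defines an analytic function $t(\ell)$ near zero. Expand

$$\Phi(\ell)=t(\ell)+\mathcal C(t(\ell))=\sum_{j\ge1}\Phi_j(\ell)$$

in homogeneous polynomials, so that $\Phi_1(\ell)=\ell$. Draw an independent copy $W'$ of $W_3$. With $K=\lceil2a^2/\sigma^2\rceil$, put

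$$D=\operatorname{Re}\sum_{j=1}^K\Phi_j\big(\mathcal R(Y_3+iW'-X_*)\big),\qquad D'=\mathcal P_{\mathcal B}(Y_3-X_*-D).$$

Reset $(D,D')$ to zero if $X_*$ has rank below $r$, if the least-squares fit is not unique, or if $\|(D,D')\|_F>na$. The run returns

$$\hat L=X_*+\bar\Pi D,\qquad\hat S=Y_3-\hat L-\bar\Pi D'. \tag{17}$$

The final estimator is the average of $n$ runs on the same $Y$, with independent randomization. Averaging recovers the efficiency lost in the splitting step.

Iterating (16) in power series truncated at degree $K$ computes the terms of $D$. In exact arithmetic, a run therefore uses a number of matrix operations, semidefinite programs, and evaluations of $h$ that is polynomial in $n$, $a/\sigma$, and $\log(2+\|Y_1\|_F/\sigma)$.

The following theorem is proved in Appendices C and D.

**Theorem 3:** For each $0<\varepsilon<1$ there is $C_*$ with the following property. Suppose (5) holds and

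$$n\ge C_*\mu r,\qquad a\ge C_*\sigma(\sqrt{\log n}+r\sqrt\mu),\qquad\lambda\ge C_*(a+\sigma\sqrt{nr}). \tag{18}$$

Then the estimator is stable, and at every point of $\Theta_{a,\lambda}$,

$$\|\mathbb E\hat L-L\|_F+\|\mathbb E\hat S-S\|_F\le\sigma\exp\left\{-(1-\varepsilon)\frac{\pi^2}{8}\frac{a^2}{\sigma^2}\right\}, \tag{19}$$

$$\mathbb E\|\hat L-L\|_F^2+\mathbb E\|\hat S-S\|_F^2\le\left(1+\frac{C_*}{n}+\frac{C_*\sigma\sqrt{nr}}{\lambda}\right)\mathrm{CRB}. \tag{20}$$

There is no upper limit on the outliers or on the condition number of $L$. Neither the support nor the signs of $S$ need be random. Wherever the neighborhood in Proposition 1 lies in $\Theta_{a,\lambda}$, that proposition applies to this estimator, so the CRB is both valid and attained up to the stated factors.

**Corollary 1:** Consider a sequence of problems satisfying (5) and

$$\frac{\mu r}{n}\to0,\qquad\frac{a}{\sigma(\sqrt{\log n}+r\sqrt\mu)}\to\infty,\qquad\frac{\lambda}{\sigma\sqrt{nr}}\to\infty.$$

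Then $\log(\sigma/\beta^*)$ eventually lies between two positive absolute multiples of $\min(a,\lambda)^2/\sigma^2$. If also $a/\lambda\to0$, then

$$\beta^*=\sigma\exp\left\{-\left(\frac{\pi^2}{8}+o(1)\right)\frac{a^2}{\sigma^2}\right\}.$$

In both cases, the stated rate is achieved by an estimator with $\mathrm{MSE}\le(1+o(1))\,\mathrm{CRB}$ uniformly on $\Theta_{a,\lambda}$.

*Proof:* Theorem 2 gives the lower bounds on $\beta^*$. For the first upper bound, use Theorem 3 with $\varepsilon=1/2$ and with $a$ replaced by $\min(a,\lambda/(2C_*))$. This only enlarges the class, and (18) eventually holds because $\sqrt{\log n}+r\sqrt\mu\le2\sqrt{nr}$. For the second, let $\varepsilon\to0$ sufficiently slowly. ∎

One consequence concerns estimates that are computed separately from $k$ independent observations and then averaged. Under the full assumptions of Corollary 1, our estimator keeps an MSE of at most $(1+o(1))\,\mathrm{CRB}/k$ up to $k=\exp\{(\pi^2/4-o(1))a^2/\sigma^2\}$. No stable estimator improves this exponent in the worst case.

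## VI. CONCLUSION

With a gross error or a missing entry, locally unbiased estimators do not exist for rank at least two, and they have infinite MSE for rank one. For incoherent RPCA with sufficiently sparse outliers and high SNR, the constrained CRB is nevertheless attained asymptotically with exponentially small bias. When the lower limit on the outliers is small relative to the singular values, the best exponent for stable estimators is $\pi^2/8$. When it is comparable or larger, we have determined the exponent only up to a constant factor. That constant, and the corresponding upper bound for sparsely sampled MCC, remain open.

## APPENDIX A
## PROOF OF LEMMA 1

Constants depend only on $\kappa$. The function $G$ is entire and satisfies $|G(x+iy)|\le e^{y^2/2}$. Put $f(x)=G(x)e^{-x^2/(2A^2)}$. Shifting the contour in its Fourier transform gives

$$|\hat f(\omega)|\le CA\exp\left\{-\frac{\omega^2}{2(1+A^{-2})}\right\}. \tag{21}$$

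Let $F(\zeta)=\int_{-A}^Af(x)e^{-i\zeta x}dx$. Then $|F(\zeta)|\le2Ae^{A|\operatorname{Im}\zeta|}$, and $|F-\hat f|\le CAe^{-\kappa A^2}$ on the real line. Hence, for real $\omega$,

$$|F(\omega)|\le CA\exp\{-\tfrac12\min(\omega^2,2\kappa A^2)\}.$$

The logarithm of the modulus of a bounded holomorphic function on a half-plane is at most the Poisson integral of its boundary values [21]. Apply this to $F(\zeta)e^{\pm iA\zeta}$ on the two half-planes. For nonreal $z$, we obtain

$$\log|F(Az)|\le\log(CA)+A^2|\operatorname{Im}z|\left[1-\frac1{2\pi}\int_{\mathbb R}\frac{\min(t^2,2\kappa)}{|t-z|^2}\,dt\right].$$

At $z=0$ the bracket equals $1-2\sqrt{2\kappa}/\pi$, which is negative because $\kappa>\pi^2/8$. By Fatou's lemma, it is at most $-c$ on some disk $|z|\le2\delta$.

For real $|x|\le\delta$, average over the circle of radius $\delta$ about $x$. Subharmonicity gives $|F(Ax)|\le CAe^{-cA^2}$. A bound of the same form therefore holds for $\hat f(\omega)$ when $|\omega|\le\delta A$. For larger $|\omega|$, use (21). It follows that $\int(1+|\omega|)|\hat f(\omega)|\,d\omega\le e^{-cA^2}$ for large $A$. Fourier inversion completes the proof, since $f(0)=G(0)$ and $f'(0)=G'(0)$. ∎

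## APPENDIX B
## PROOF OF LEMMA 2

Constants depend only on $\gamma$. The difference between the areas of two quarter disks is

$$\int_0^1\left(\sqrt{1-v^2}-\sqrt{(1-v^2-y^2)_+}\right)dv=\frac\pi4\min(y^2,1).$$

Let $\rho_j=\sqrt{1-(j/J)^2}$ for $0\le j<J$. For a sufficiently large $J=J(\gamma)\ge2$ and all real $y$,

$$\frac1J\sum_j\left(\rho_j-\sqrt{(\rho_j^2-y^2)_+}\right)\ge(1-\gamma)\frac\pi4\min(y^2,1). \tag{22}$$

For $|y|\ge\gamma$, this holds because the Riemann sum has error at most $1/J$. For $|y|<\gamma$, each term with $\rho_j\ge\gamma$ is at least $y^2/(2\rho_j)$, and $J^{-1}\sum_{\rho_j\ge\gamma}\rho_j^{-1}\to\arccos\gamma>(1-\gamma)\pi/2$.

*A compactly supported kernel.* Put $b=(1-5\gamma)A$ and $\omega_0=(1-\gamma)^2\pi b/2$. Let $k_j$ be the probability density on $[-b/J,b/J]$ proportional to the Kaiser window $I_0(\rho_j\omega_0\sqrt{b^2/J^2-t^2})$. With $g(x)=\sinh(x)/x$, its Fourier transform is [22]

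$$\hat k_j(\omega)=\frac{g\big((b/J)\sqrt{\rho_j^2\omega_0^2-\omega^2}\big)}{g(b\rho_j\omega_0/J)}.$$

On the positive axis, $\max(0,1-1/x)\le(\log g)'(x)\le1$. Thus $g(x)/g(y)\le Ce^{-(1-\gamma)(y-x)}$ for $0\le x\le y$. On the imaginary axis, $|g|\le g(0)=1$.

The convolution $k$ of the $J$ densities is supported on $[-b,b]$. By (22), it satisfies

$$|\hat k(\omega)|\le C\exp\{-\tfrac12\min(\omega^2,\omega_0^2)\}. \tag{23}$$

Its variance is $-\sum_j\hat k_j''(0)\le\sum_jb/(J\rho_j\omega_0)\le C$. For $|\omega|\ge2\omega_0$, each numerator above is at most $\min(1,2J/(b|\omega|))$ in modulus. Since $J\ge2$, it follows that

$$\int_{|\omega|>\omega_0}|\hat k(\omega)|\,d\omega\le CAe^{-\omega_0^2/2}. \tag{24}$$

*Deconvolution.* Let $\phi_v$ be the centered Gaussian density of variance $v$, and take $v=1-\gamma$. Define a real function $q$ by

$$\hat q(\omega)=\hat k(\omega)e^{v\omega^2/2}\mathbf 1\{|\omega|\le\omega_0\}.$$

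By (23), $|q|\le C$. By (24), $|q*\phi_v-k|\le CAe^{-\omega_0^2/2}$ everywhere.

Put $\tilde q(t)=q(t)e^{-\gamma t^2/(2v)}$. Completing the square gives

$$(\tilde q*\phi_1)(x)=\sqrt v\,e^{-\gamma x^2/2}(q*\phi_v)(vx). \tag{25}$$

Integrate (25). Jensen's inequality and the variance bound for $k$ show that $m_0=\int\tilde q\ge c$ for large $A$. Define

$$h(t)=\frac1{m_0}\int_{t-3\gamma A}^{t+3\gamma A}\tilde q(u)\,du.$$

The bound $|\tilde q(u)|\le Ce^{-\gamma u^2/2}$ gives $|h|\le C$ and (13).

Finally, $\mathbb Eh(x+Z)$ is $1/m_0$ times the integral of (25) over $[x-3\gamma A,x+3\gamma A]$. If $|x|\ge(1-\gamma)A$, every point $x'$ of this interval has $v|x'|>b$, so $k(vx')=0$. Hence $|\mathbb Eh(x+Z)|\le CAe^{-\omega_0^2/2}$. Since $\omega_0^2/2\ge(1-14\gamma)\pi^2A^2/8$, this gives (14) for large $A$. ∎

## APPENDIX C
## ANALYSIS OF THE PILOT ESTIMATE

**Lemma 3:** Suppose $Y_1=L+S+G+H$, where $(L,S)\in\Theta$ and the nonzero entries of $S$ have magnitude at least $2\tau$. Suppose also that $G$ vanishes on $\mathcal S$, $\|G\|_\infty\le\tau/2$, and $n\tau\ge\sigma$. Then the pilot satisfies

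$$\|X-L\|_F\le\sigma+8\|G\|_{(r)}+12\|H\|_F,\qquad\|X-L\|_\infty\le\sqrt{3\nu}\,\|X-L\|_F.$$

*Proof:* Each iterate satisfies $X=\hat PX$ with $\hat P\preceq2P$; initially take $\hat P=0$. Thus $\Delta=L-X$ has the orthogonal decomposition $(I-\hat P)L+\hat P\Delta$, and (6) applies with $\nu_1+\nu_2=3\nu$. Taking a single entry proves the second claim.

*Trimming.* Put $E=M-L-G$, and recall that $R=\Delta+S+G+H$. There are four cases.

- Outside $\mathcal T\cup\mathcal S$, we have $E_e=H_e$.
- On $\mathcal T$, we have $E_e=-\Delta_e-G_e$. Either $e\in\mathcal S$ and $G_e=0$, or $|R_e|>\tau$ forces $|G_e|\le|\Delta_e+H_e|$. Hence $|E_e|\le2|\Delta_e|+|H_e|$.
- On $\mathcal S\setminus\mathcal T$, we have $E_e=R_e-\Delta_e$. If $|R_e|\le\tau$, then $|\Delta_e+H_e|\ge\tau$, and the same bound follows.
- For the remaining $e\in\mathcal S\setminus\mathcal T$, the row or column of $e$ contains at least $2048d$ entries $f\notin\mathcal S$ with $|R_f|\ge|R_e|>\tau$. Each has $|\Delta_f+H_f|\ge|R_e|/2$. Summing over rows and columns bounds the sum of these $R_e^2$ by $\|\Delta+H\|_F^2/256$.

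The set $\mathcal T\cup\mathcal S$ is $2050d$-sparse, and $2\sqrt{6150\,d\nu}\le1/16$ by (5). Therefore

$$\|E\|_F\le\tfrac18\|\Delta\|_F+\tfrac{17}{16}\|H\|_F.$$

*Projection.* Put $Z=M-L$, $\zeta=\|Z\|_{(r)}$, and $x=\|(I-P)^{1/2}L\|_F$, where $P$ is the new maximizer. The projector onto the column space of $L$ is feasible, so $\operatorname{tr}((I-P)MM^T)\le\|Z\|_F^2$. Expanding gives

$$x^2\le-2\langle(I-P)L,Z\rangle+\operatorname{tr}(PZZ^T)\le2x\zeta+\zeta^2.$$

Since $I-\hat P\preceq2(I-P)$ and $\hat P\preceq2P$, the new error obeys $\|\Delta^+\|_F^2\le2x^2+2\zeta^2\le16\zeta^2$. As $\zeta\le\|G\|_{(r)}+\|E\|_F$, we obtain

$$\|\Delta^+\|_F\le\tfrac12\|\Delta\|_F+4\|G\|_{(r)}+5\|H\|_F.$$

By (6), the initial error is $\|L\|_F\le2\|\mathcal P_{\mathcal S^c}L\|_F\le2\|Y_1\|_F+n\tau+2\|H\|_F$. The prescribed number of iterations now gives the first claim. ∎

## APPENDIX D
## PROOF OF THEOREM 3

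The constants $C,c$ depend only on $\varepsilon$, and $C_*$ is chosen last. By (18), $A=a/\sigma$, and any fixed power of $nA$ can be absorbed by $e^{-cA^2}$. Put $\xi=a+\sigma\sqrt{nr}$ and $\|Z\|_{L^q}=(\mathbb E\|Z\|_F^q)^{1/q}$.

We use Gaussian concentration [24]: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. Until the last paragraph, we analyze one run.

*1) Stability and the pilot.* At any point of $\Theta$, apply Lemma 3 with $G=0$, putting $W_1$ and the outliers smaller than $2\tau$ into $H$. This gives $\|X-L\|_{L^4}\le Cna$. Write $\Delta=L-X_*$ and $\delta=\|\Delta\|_F\le2\|X-L\|_F$. By (17),

$$\hat L-L=\bar\Pi D-\Delta,\qquad\hat S-S=W_3-(\hat L-L)-\bar\Pi D'. \tag{26}$$

Both errors consequently have $L^4$ norm at most $Cna$. This proves stability.

From now on, let $(L,S)\in\Theta_{a,\lambda}$. In Lemma 3, use as the sparse matrix the entries of $\mathcal P_{\mathcal S}(S+W_1)$ of magnitude at least $2\tau$. Let $G$ consist of the entries of $\mathcal P_{\mathcal S^c}W_1$ of magnitude at most $\tau/2$, and let $H$ be the remainder. Because $a=4\tau$,

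$$|H_e|\le2(|W_{1,e}|-\tau/4)_+,\qquad\|G\|_{(r)}\le\|\mathcal P_{\mathcal S^c}W_1\|_{(r)}+\|H\|_F.$$

Thus $\|H\|_F$ is at most twice the distance from $W_1$ to the cube of radius $\tau/4$. This distance has median zero by (18). Jensen's inequality also gives $\mathbb E\|\mathcal P_{\mathcal S^c}W_1\|_{(r)}\le\sqrt r\,\mathbb E\|W_1\|\le2\sigma_1\sqrt{nr}$. Concentration yields

$$\mathbb P\{\|X-L\|_F>C\sigma(\sqrt{nr}+t)\}\le2e^{-t^2/2}. \tag{27}$$

Call the pilot *good* if it obeys this error bound with $t=4A$. By Lemma 3 and (18), a good pilot satisfies $\delta\le C\xi$ and $\|X-L\|_\infty\le\gamma a$. The other pilots contribute at most $Cna\,e^{-4A^2}$ to the bias. In parts 2–4, we condition on a good pilot.

*2) The weights.* The pairs $(w_e,\mathbf 1_{e\in\mathcal B})$ are independent across entries. Call $e$ *regular* if $|W_{2,e}|\le\gamma a$ and $e$ is kept exactly when $e\notin\mathcal S$. By (13), there is $\eta=e^{-cA^2}$ such that each entry is irregular with probability at most $\eta$, and each regular entry has $1\le w_e\le1+2\eta$. All weights satisfy $1\le|w_e|\le C_w$, where $C_w$ depends only on $\varepsilon$. Hence

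$$\mathbb E\Pi=1,\qquad\mathbb E\Pi^2\le(1+C\eta)^{n^2}\le2.$$

We may assume $n^2\eta\le\sqrt\eta$. Choose an integer $k_0=k_0(\varepsilon)$ with $\eta^{k_0/2}\le e^{-8A^2}$, and set $\Pi_{\max}=2C_w^{k_0}$. Let $\mathcal E$ be the event that more than $k_0$ entries are irregular. Then $\bar\Pi=\Pi$ outside $\mathcal E$, and

$$\mathbb P(\mathcal E)\le(n^2\eta)^{k_0}\le e^{-8A^2},\qquad\mathbb E\{|\Pi|\mathbf 1_{\mathcal E}\}\le2e^{-4A^2}. \tag{28}$$

For $e\in\mathcal S$, (14) and (15) give

$$|\mathbb E\{w_e\mathbf 1_{e\in\mathcal B}\}|\le e^{-(1-17\gamma)\pi^2A^2/8}. \tag{29}$$

*3) The fit.* Call $\mathcal B$ *admissible* if it is obtained from $\mathcal S^c$ by deleting at most $k_0$ entries. Condition on such a set. By (5), (6), and (18), $\|\mathcal P_{\mathcal B^c}\mathcal P_T\|\le1/4$.

The $r$th singular value of $X_*$ is at least $\lambda/2$. The part of $L$ outside the column space of $X_*$ has norm at most $\delta$, so the two column projectors differ by at most $\delta/\lambda$. The same holds for rows. Therefore

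$$\|\mathcal P_{T_*}-\mathcal P_T\|\le2\delta/\lambda,\qquad\|\mathcal P_{\mathcal B^c}\mathcal P_{T_*}\|\le\tfrac12,\qquad\|\mathcal R\|\le2/\sqrt3. \tag{30}$$

On the complex ball $\|t\|_F\le\lambda/20$, we have $\|(\Lambda+t_{11})^{-1}\|\le9/(4\lambda)$. Differentiation shows that $\mathcal C$ is $1/4$-Lipschitz there. Put $\rho=\lambda/30$. For $\|\ell\|_F\le\rho$, the right side of (16) is a $1/3$-contraction of this ball into itself. Its iterates converge uniformly, so $\Phi$ is holomorphic for $\|\ell\|_F<\rho$ and has norm at most $\lambda/16\le2\rho$. Cauchy's estimate on complex lines and homogeneity give, for all $\ell$,

$$\|\Phi_j(\ell)\|_F\le2\rho(\|\ell\|_F/\rho)^j. \tag{31}$$

Since $L$ has rank $r$, its Schur complement vanishes. Thus $\Delta=t_0+\mathcal C(t_0)$, where $t_0=\mathcal P_{T_*}\Delta$. With $\ell_0=\mathcal R\Delta$, uniqueness of the fixed point gives

$$\Phi(\ell_0)=\Delta,\qquad\|\ell_0-\Delta\|_F\le C\delta^2/\lambda. \tag{32}$$

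Because $\mathcal B$ contains no outlier, the argument used by the estimator is $\ell=\ell_0+\mathcal R(W_3+iW')$. The law of $W_3+iW'$ is invariant under multiplication by $e^{i\theta}$. Hence $\mathbb E\Phi_j(\ell)=\Phi_j(\ell_0)$. Before the reset, (31) and (32) therefore imply

$$\|\mathbb ED-\Delta\|_F\le C\xi e^{-K},\qquad\mathbb ED'=\mathcal P_{\mathcal B}(\Delta-\mathbb ED).$$

The map $\mathcal R$ has rank $N$, so $\|\ell\|_{L^{2j}}\le C(\delta+\sigma\sqrt{nr}+\sigma\sqrt j)$. For $j\le K$, this is at most $C\xi\le\rho/e$. Summing (31) gives

$$\|D-\operatorname{Re}\ell\|_{L^2}\le\frac2\rho\sum_{j=2}^Ke^{2-j}\|\ell\|_{L^{2j}}^2\le\frac{C(\delta^2+\sigma^2nr)}\lambda. \tag{33}$$

With probability at least $1-2e^{-8A^2}$, we have $\|\ell\|_F\le C\xi\le\rho/2$ and $\|W_3\|_F\le C(n\sigma+a)$. Then $\|D\|_F\le3\|\ell\|_F$ and $\|(D,D')\|_F\le C(n\sigma+a)\le na$, so no reset occurs. By (33), the pair has $L^2$ norm at most $Cna$ before the reset. The reset thus changes its mean by at most $Cna\,e^{-4A^2}$.

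For an arbitrary set $\mathcal B$, define, after the reset,

$$f(\mathcal B)=\mathbb E\{(D,D')\mid X,\mathcal B\}-(\Delta,0).$$

We have shown that $\|f(\mathcal B)\|_F\le Cna\,e^{-2A^2}$ for admissible $\mathcal B$. For every $\mathcal B$, we have $\|f(\mathcal B)\|_F\le2na$.

*4) The bias.* The pair $(Y_3,W')$ is independent of the selection step. By (26), (28), and $\mathbb E\Pi=1$, it suffices to bound $\mathbb E\{\Pi f(\mathcal B)\}$.

Admissible sets contribute at most $Cna\,e^{-2A^2}$. An inadmissible set containing no outlier can occur only on $\mathcal E$, so (28) controls those sets.

Partition the remaining sets according to the first outlier $e$ that they contain, in a fixed order. By independence, each resulting term factors into $\mathbb E\{w_e\mathbf 1_{e\in\mathcal B}\}$ and an expectation over the other entries. The second factor has norm at most $2na\,\mathbb E|\Pi|$. By (29), the total bias, including that from pilots that are not good, is at most

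$$Cna\left(e^{-2A^2}+n^2e^{-(1-17\gamma)\pi^2A^2/8}\right).$$

Since $\pi^2/8<2$ and $\varepsilon=20\gamma$, this proves (19) for large $C_*$.

*5) The MSE.* Let $\mathcal R_0$ be the least-squares map for $T$ and $\mathcal S^c$. Define the linear map

$$\mathcal O(W)=\big(\mathcal R_0W,\ \mathcal P_{\mathcal S}(W-\mathcal R_0W)\big).$$

Put $\Gamma=Q_{\mathbf l}^T\mathcal P_{\mathcal S^c}Q_{\mathbf l}$. The first component has mean square $\sigma^2\operatorname{tr}\Gamma^{-1}$. Since $\mathcal R_0W$ is independent of $\mathcal P_{\mathcal S}W$, the second has mean square $\sigma^2\{s+\operatorname{tr}(\Gamma^{-1}(I-\Gamma))\}$. Thus $\mathbb E\|\mathcal O(W)\|_F^2=\mathrm{CRB}$.

Except on an event of probability $e^{-cA^2}$, the pilot is good, all entries are regular, and no reset occurs. In that case $\mathcal B=\mathcal S^c$ and $|\bar\Pi-1|\le Cn^2\eta$. By (26), the error is then within $\sigma/n$ of

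$$\big(D-\Delta,\ \mathcal P_{\mathcal S}(W_3-D+\Delta)\big).$$

Moreover,

$$D-\Delta-\mathcal R_0W_3=(D-\operatorname{Re}\ell)+(\ell_0-\Delta)+(\mathcal R-\mathcal R_0)W_3.$$

The first two terms are bounded by (33) and (32). For the third, the formula

$$\mathcal R=(I-\mathcal P_{T_*}\mathcal P_{\mathcal S}\mathcal P_{T_*})^{-1}\mathcal P_{T_*}\mathcal P_{\mathcal S^c}$$

and (30) give $\|\mathcal R-\mathcal R_0\|\le C\delta/\lambda$. This difference has rank at most $2N$, so the third term has conditional $L^2$ norm at most $C\sigma\sqrt{nr}\,\delta/\lambda$.

By (27), $\mathbb E\delta^4\le C\sigma^4n^2r^2$. The $L^4$ bounds from part 1 control the exceptional event. Altogether,

$$\|(\hat L-L,\hat S-S)-\mathcal O(W_3)\|_{L^2}\le\frac{C\sigma^2nr}{\lambda}+\frac{2\sigma}{n}. \tag{34}$$

Now average the $n$ runs. The bias is unchanged, and the triangle inequality preserves stability and (34). Each $W_3$ is $W$ plus an independent artificial noise matrix, so their average is white Gaussian with variance $\sigma^2\{1+(1/\gamma-1)/n\}$. Hence

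$$\sqrt{\mathrm{MSE}}\le(1+C/n)\sqrt{\mathrm{CRB}}+C\sigma^2nr/\lambda+2\sigma/n.$$

Using $\mathrm{CRB}\ge\sigma^2nr$ and squaring proves (20). ∎
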